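# On-line Approximation Algorithms for Monotone Covering Problems: A Classification in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Items from a closed convex cone in $\mathbb R^d$ arrive one by one and must be assigned to bins. A bin is covered if the sum of its items lies in a given closed monotone target set, and the goal is to cover as many bins as possible. For *vector covering*, where every coordinate must reach one, Alon et al. (1998) gave on-line algorithms with positive asymptotic worst case ratio.

We prove that their algorithms account for every problem with this property. A positive ratio is attainable, with or without randomization, if and only if the target agrees up to a constant dilation with a subset of the cone defined by finitely many linear inequalities. For every other semialgebraic problem, the guarantee on lists of $n$ items is $O(d/\sqrt{\log n})$. On the other hand, a single randomized algorithm has guarantee $\Omega(1/(d^2\log n))$, up to an additive constant, for all cones and targets. In fixed dimension both bounds are attained, and every exponent of $\log n$ between $1/2$ and $1$ occurs for some target.

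**Keywords.** On-line algorithm, worst case ratio, competitive analysis, covering problem, convex cone, polyhedral approximation.

## 1 Introduction

**Problem statement.** A *covering problem* $(K,P)$ consists of a closed convex cone $K\subseteq\mathbb R^d$ and a non-empty closed *target* $P\subseteq K$ with $0\notin P$ and $P+K\subseteq P$. The last condition says that an extra item never does harm. The target need not be convex. The input is a finite list $X$ of items from $K$, and a sublist is a *cover* if its sum lies in $P$. We write $\mathrm{OPT}(X)$ for the largest number of disjoint covers in $X$.

Vector covering is the case $K=\mathbb R^d_+$, $P=[1,\infty)^d$. One of its motivations is to divide assets among many viable companies [1], and it assumes that no resource can substitute for another. General targets allow any monotone notion of viability. Examples are a majority of the coordinates reaching one, or a production level $u^\alpha v^{1-\alpha}\ge1$. Other cones arise as well. If $K$ is the positive semidefinite cone and $P=I+K$, the task is to split a stream of measurements into batches, each of which carries enough information in every direction. We call this *matrix covering*.

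**Approximation algorithms.** An *on-line* algorithm $A$ assigns each item to a bin, for good, before it sees the next one. Unless stated otherwise it may be randomized. The list is fixed in advance, $A(X)$ is the expected number of covered bins, and running time is not restricted. The *asymptotic worst case ratio* is

$$R_A=\liminf_{k\to\infty}\ \inf\{A(X)/k \mid \mathrm{OPT}(X)=k\}.$$

When $R_A=0$, we measure the loss in terms of the number $n$ of items. Algorithm $A$ has *guarantee* $g(n)$ if $A(X)\ge g(n)\mathrm{OPT}(X)-1$ for all lists. A bound $g(n)$ *cannot be exceeded* if, for every on-line algorithm and every $n\ge512$, some list of $n$ items satisfies

$$\mathrm{OPT}(X)\ge\sqrt{n/8}\qquad\text{and}\qquad A(X)\le g(n)\,\mathrm{OPT}(X).$$

If both statements hold up to constant factors, we say that the *best guarantee* is $\Theta(g(n))$.

**Known results.** In dimension one the greedy algorithm has ratio $1/2$ (Assmann, Johnson, Kleitman and Leung [2]), which is optimal (Csirik and Totik [11]). Csirik and Frenk [10] asserted that every on-line algorithm for vector covering has ratio zero once $d\ge2$. Alon, Azar, Csirik, Epstein, Sevastianov, Vestjens and Woeginger [1] refuted this. They obtained ratios arbitrarily close to $1/(2d)$ and showed that no ratio exceeds $2/(2d+1)$. Epstein [13] studied bins of several types, given by binary vectors. Each of these problems is described by finitely many linear conditions. We know of no earlier result that determines which targets admit a positive ratio.

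**New results.** For an integer $m\ge1$ and a real $c\ge1$, an *$(m,c)$-approximation* of $P$ is a set

$$Q=\{x\in K\mid b_1(x)\ge1,\dots,b_m(x)\ge1\}\qquad\text{with}\qquad cQ\subseteq P\subseteq Q, \tag{1}$$

where the $b_i$ are linear functionals. We call $P$ *coarsely polyhedral* if it has such an approximation. We prove the following.

(1) A covering problem has an on-line algorithm with positive ratio if and only if its target is coarsely polyhedral. An $(m,c)$-approximation yields deterministic ratios arbitrarily close to $1/(2mc)$. Conversely, a randomized ratio above $1/\rho$ yields an approximation with $\log(mc)\le(2d\rho)^{O(1)}$.

(2) If $K$ and $P$ are semialgebraic and $P$ is not coarsely polyhedral, then the bound $60(d+1)/\sqrt{\log n}$ cannot be exceeded.

(3) One randomized algorithm, which knows neither $K$ nor $P$, has guarantee $\Omega(1/(d^2\log n))$ for every covering problem. For matrix covering of any fixed order at least two, the best guarantee is $\Theta(1/\log n)$.

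(4) For a certain convex semialgebraic target in $\mathbb R^4_+$, no deterministic algorithm can ensure that its number of covered bins tends to infinity with $\mathrm{OPT}$.

(5) For the target $u^\alpha v^{1-\alpha}\ge1$ in $\mathbb R^2_+$ with fixed $1/2\le\alpha<1$, the best guarantee is $\Theta((\log n)^{-\alpha})$.

Result (1) is our main theorem. It shows that vector covering is complete for this class: whenever a positive ratio is possible, one is obtained by mapping the items into a cube and running the algorithm of [1]. For all other targets the assertion of Csirik and Frenk is true. In particular, a target $e+K$ with $e$ in the interior of $K$ admits a positive ratio exactly when $K$ is polyhedral.

Results (2) and (3) confine the remaining semialgebraic problems to a narrow range, and (3) and (5) show that both ends of this range occur. Result (4) shows that randomization, which makes no difference in (1), is essential in (3).

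The negative part of (1) holds even for arbitrarily small items. The negative parts of (3) and (5) use bounded items. In (2) and (4) the items may be arbitrary elements of $K$.

**Other related results.** Emek, Goldbraikh and Kantor [12] and Bienkowski, Byrka and Jeż [7] give polylogarithmic bounds for on-line disjoint set covers, which is vector covering with binary items. Chandrasekaran, Chekuri and Zhu [9] extend the randomized bound to bases of integer polymatroids. Our algorithm for (3) uses the idea of [12] to choose a random scale and then a random bin of that scale. Lassota, Łukasiewicz and Polak [15] allow general covering conditions in exact off-line algorithms. The name "on-line covering" is also used for minimization problems in which constraints arrive over time, as in [4]. That is a different model.

**Organization of the paper.** Section 2 fixes notation. Section 3 treats an auxiliary problem in convex geometry and is the core of the paper. Sections 4 and 5 prove the two directions of (1), and Section 6 proves (2). Section 7 contains (3) and (4), Section 8 contains (5), and Section 9 lists open questions.

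## 2 Notation

Logarithms have base two. Replacing $\mathbb R^d$ by the span of $K$, we assume that $K$ has an interior point $e$. Let $K^*$ be the cone of linear functionals that are non-negative on $K$. We write $b\preceq a$ if $a-b\in K^*$. There is a $\delta>0$ with $b(e)\ge\delta\|b\|$ for all $b\in K^*$. Hence every set $\{b\in K^*\mid b\preceq a\}$ is compact.

A functional $a$ is *valid* if $a(p)\ge1$ for all $p\in P$. The valid functionals form a closed convex set $\mathcal V$. Since $P+K\subseteq P$, every functional that is bounded below on $P$ lies in $K^*$. In particular $\mathcal V\subseteq K^*$.

**Observation 2.1** *If $z\in K$ and $a(z)\ge d+1$ for all $a\in\mathcal V$, then $z\in P$. In particular, $\mathcal V\neq\emptyset$.*

**Proof.** By Carathéodory's theorem, a point of the convex hull of $P$ is a convex combination of points $p_0,\dots,p_d\in P$ in which $p_0$ has weight at least $1/(d+1)$. Its $(d+1)$-fold multiple therefore lies in $p_0+K\subseteq P$. As $P$ is closed, its closed convex hull $P'$ satisfies $(d+1)P'\subseteq P$.

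Now let $z\in K\setminus P$. Then $z/(d+1)\notin P'$, so some functional $a$ has $a(z)/(d+1)<\inf_P a$. This functional lies in $K^*$, so the infimum is positive. Scaling the infimum to one gives $a\in\mathcal V$ with $a(z)<d+1$. The choice $z=0$ shows that $\mathcal V\ne\emptyset$. ■

**Observation 2.2** *Let $\mathcal C\subseteq K^*$ be closed and convex, and let $a\in K^*$. If no $b\in\mathcal C$ satisfies $b\preceq a$, then some $y\in K$ has $a(y)<1\le b(y)$ for all $b\in\mathcal C$.*

**Proof.** If $\mathcal C$ is empty, take $y=0$. Otherwise $\mathcal C+K^*$ is convex and misses $a$. It is closed, because evaluation at $e$ bounds both summands in any convergent sequence of sums. Hence some $y\in\mathbb R^d$ has $a(y)<\inf\{b(y)\mid b\in\mathcal C+K^*\}$. Finiteness of the infimum forces $y\in K^{**}=K$. The infimum is thus positive, and we scale it to one. ■

Finally, let $S$ be a sum of independent random variables with values in $[0,1]$. Its variance is at most its mean $\mu$, so Chebyshev's inequality gives

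$$\Pr[S\ge\mu/2]\ge1/2\qquad\text{whenever }\mu\ge8. \tag{2}$$

## 3 An Auxiliary Problem: Targets with Few Critical Scales

Fix a real $r\ge2$. A number $s>0$ is *critical* for $x\in K$ if some $a\in\mathcal V$ satisfies

$$a(x)=s\qquad\text{and}\qquad b(x)>\frac{s}{2r}\ \text{ for all } b\in\mathcal V\text{ with } b\preceq ra. \tag{3}$$

Let $E_r(x)$ be the set of critical numbers for $x$. A set of positive reals has *at most $L$ scales* if it contains no $L+1$ numbers any two of which differ by a factor of at least two. In Section 5 we show that an on-line algorithm must set aside a share of the items of type $x$ for every scale of $E_r(x)$. Here we prove the following theorem.

**Theorem 3.1** *Let $r\ge2$ and $L\ge1$. If $E_r(x)$ has at most $L$ scales for every $x\in K$, then $P$ has an $(m,c)$-approximation with $\log(mc)\le(2dL\log r)^{O(1)}$.*

We will replace every valid functional by one that is at most a constant factor larger and whose non-zero values are all close to critical numbers. A rank argument then shows that boundedly many of these functionals suffice.

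Assume the hypothesis of the theorem for the rest of this section. A number $s$ is *$\Lambda$-near* a set $H$ if $h/\Lambda\le s\le\Lambda h$ for some $h\in H$. Let $H(x)$ be a largest subset of $E_r(x)$ whose elements differ pairwise by factors of at least two. Then $|H(x)|\le L$, and every element of $E_r(x)$ is $2$-near $H(x)$. Since $E_r(tx)=tE_r(x)$, we may choose these sets so that $H(tx)=tH(x)$ for $t>0$.

If $a\in\mathcal V$ and $a(x)\notin E_r(x)$, then by definition there is a $b\in\mathcal V$ with

$$b\preceq ra\qquad\text{and}\qquad b(x)\le a(x)/(2r). \tag{4}$$

(For $a(x)=0$, take $b=a$.) We say that $b$ arises by *reducing $a$ at $x$*. A reduction may increase the values at other points. The next lemma limits the accumulated increase.

**Lemma 3.2** *Let $H$ be a set of at most $L$ positive reals, and let $\Lambda\ge2$. Let $s_0,s_1,\dots$ be a finite or infinite sequence of non-negative reals. Suppose that $s_{j+1}\le\Lambda s_j$ always, and that $s_{j+1}\le s_j/2$ whenever $s_j$ is not $\Lambda$-near $H$. Then*

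*(a) $s_j\le\Lambda^{3L}s_i$ for all $i\le j$;*

*(b) every limit point of the sequence is zero or $\Lambda^{3L+1}$-near $H$.*

**Proof.** (a) Suppose that $s_j>\Lambda^{3L}s_i$, so that $s_i>0$. Put $\theta_\nu=\Lambda^{3\nu}s_i$ for $0\le\nu\le L$. For each $\nu$ there is an index $k$ with $s_k\le\theta_\nu<s_{k+1}$. The term $s_k$ exceeds $\theta_\nu/\Lambda$ and is $\Lambda$-near $H$. So $H$ meets each of the $L+1$ disjoint intervals $(\theta_\nu/\Lambda^2,\Lambda\theta_\nu]$, a contradiction.

(b) If only finitely many terms are $\Lambda$-near $H$, the sequence tends to zero. Otherwise infinitely many terms lie in $[h/\Lambda,\Lambda h]$ for one $h\in H$. Every late term is both preceded and followed by such a term. By (a), it lies in $[h/\Lambda^{3L+1},\Lambda^{3L+1}h]$. ■

We first show that a gap in $E_r(x)$ can be crossed at a cost that does not depend on its length. Put $G=r^{3L+1}$.

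**Lemma 3.3** *Let $a\in\mathcal V$, $x\in K$ and $\theta>0$, and suppose that $E_r(x)\cap(\theta,a(x)]=\emptyset$. Then some $b\in\mathcal V$ has $b\preceq Ga$ and $b(x)\le\theta$.*

**Proof.** Suppose not. Apply Observation 2.2 to $\mathcal C=\{b\in\mathcal V\mid b(x)\le\theta\}$ and the functional $Ga$. This gives $y\in K$ with $Ga(y)<1\le b(y)$ for all $b\in\mathcal C$.

Start with $a_0=a$, and repeat the following two steps as long as $a_j(x)>\theta$.

(S1) Obtain $a_j'$ by reducing $a_j$ at $x$.

(S2) If $a_j'(y)\notin E_r(y)$, obtain $a_{j+1}$ by reducing $a'_j$ at $y$. Otherwise put $a_{j+1}=a_j'$.

By (4) we have $a_{j+1}(x)\le r\,a_j'(x)\le a_j(x)/2$. Hence (S1) is always possible, and the process ends with some $a_J\in\mathcal C$.

The numbers $s_j=a_j'(y)$ satisfy $s_{j+1}\le r\,a_{j+1}(y)$. Thus $s_{j+1}\le rs_j$ always, and $s_{j+1}\le s_j/2$ unless $s_j\in E_r(y)$. If $J\ge1$, Lemma 3.2(a) with $H=H(y)$ and $\Lambda=r$ yields

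$$a_J(y)\le s_{J-1}\le r^{3L}s_0\le Ga(y)<1.$$

For $J=0$ the inequality $a_J(y)<1$ is immediate. This contradicts $a_J\in\mathcal C$. ■

Next we treat all points of $K$ at once. From now on let $\Lambda=4dG^d$. Call $b\in\mathcal V$ *settled* if, for every $x\in K$, the value $b(x)$ is zero or $\Lambda^{3L+1}$-near $H(x)$.

**Lemma 3.4** *For every $a\in\mathcal V$ there is a settled $b$ with $b\preceq\Lambda^{3L}a$.*

**Proof.** We claim that every $a\in\mathcal V$ has a successor $a'\in\mathcal V$ such that

$$a'\preceq G^da,\qquad\text{and}\qquad a'(x)\le a(x)/2\ \text{ whenever } a(x)\text{ is not $\Lambda$-near }H(x). \tag{5}$$

Let $Z$ be the set of all $x\in K$ such that $a(x)=1$ and $1$ is not $\Lambda$-near $H(x)$. By homogeneity it suffices to find $a'$ in the compact set $\{b\in\mathcal V\mid b\preceq G^da\}$ with $a'\le1/2$ on $Z$. By compactness it suffices to do this for each non-empty finite subset $Z_0\subseteq Z$.

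Choose $x_1,\dots,x_k\in Z_0$ forming a basis of the span of $Z_0$ with the largest absolute determinant (a barycentric spanner, cf. [3]). By Cramer's rule, every element of $Z_0$ is a linear combination of the $x_i$ with coefficients in $[-1,1]$.

Put $\theta=1/(2dG^d)$. The set $E_r(x_i)$ misses $(\theta,G^d]$, since otherwise $H(x_i)$ would meet $[1/\Lambda,\Lambda]$. Starting from $b_0=a$, Lemma 3.3 therefore yields valid functionals $b_1,\dots,b_k$ with $b_i\preceq Gb_{i-1}$ and $b_i(x_i)\le\theta$. Then $b_k\preceq G^da$, and $0\le b_k(x_i)\le G^d\theta=1/(2d)$ for all $i$. Hence $b_k\le1/2$ on $Z_0$, which proves (5).

Now consider the sequence $a,a',a'',\dots$. For every $x\in K$, its values at $x$ satisfy the hypothesis of Lemma 3.2 with $H=H(x)$. By part (a), the sequence stays in the compact set $\{b\in\mathcal V\mid b\preceq\Lambda^{3L}a\}$. By part (b), each of its limit points is settled. ■

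**Proof of Theorem 3.1.** For each $x\in K$, the values of the settled functionals at $x$ can be covered by at most $M$ disjoint *cells*. Each cell is either $\{0\}$ or an interval whose endpoints differ by a factor of at most $1+1/(4d)$, and

$$M=O(dL^2\log\Lambda)=O(d^2L^3\log r),\qquad M\ge 2.$$

Number the cells of each $x$ with distinct elements of $\{1,\dots,M\}$.

Consider a sequence $(b_1,p_1),\dots,(b_m,p_m)$ of settled functionals and points of $K$ such that

$$b_j(p_j)\le1\qquad\text{and}\qquad b_i(p_j)\ge2\ \text{ for } i<j. \tag{6}$$

Such a sequence exists for $m=1$, with $p_1=0$. We show that always $m<M^{2M^2(2d+3)}$.

Suppose otherwise. Color each pair $i<j$ with two numbers: that of the cell of $p_j$ containing $b_i(p_j)$, and that of the cell of $p_i$ containing $b_j(p_i)$. With $\kappa$ colors, any $\kappa^{\kappa t}$ indices contain a monochromatic set of size $t$ (Ramsey's theorem, see [14]). So there is a monochromatic subsequence of length $2d+3$, which we renumber $1,\dots,2d+3$. For each $k$, the values $b_i(p_k)$ with $i<k$ now share one cell, and so do the values with $i>k$.

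For each of the $d+1$ even indices $j$, choose $j'\in\{j-1,j+1\}$ maximizing $b_{j'}(p_j)$. Put $n_j=b_{j'}(p_j)$ and $g_j=b_{j'}-b_j$. By (6), $n_j\ge2$ and $g_j(p_j)\ge n_j/2$.

If $k\ne j$ is also even, then $j$ and $j'$ lie on the same side of $k$. Thus $b_j(p_k)$ and $b_{j'}(p_k)$ share a cell with $b_{k-1}(p_k)$ or with $b_{k+1}(p_k)$. Both of the latter values are at most $n_k$, so $|g_j(p_k)|\le n_k/(4d)$.

The $(d+1)\times(d+1)$ matrix with entries $g_j(p_k)/n_k$ is therefore strictly diagonally dominant, and so it is non-singular. But its rank is at most $d$, because the points $p_k$ lie in $\mathbb R^d$. This contradiction proves the bound on $m$.

Now take a longest sequence with property (6), and define $Q$ from $b_1,\dots,b_m$ as in (1). The $b_i$ are valid, so $P\subseteq Q$. Let $x\in Q$. The sequence cannot be extended with the point $2x$, so $b(2x)>1$ for every settled $b$. By Lemma 3.4, $a(2x)\ge\Lambda^{-3L}$ for every $a\in\mathcal V$. Observation 2.1 gives $cx\in P$ for $c=2(d+1)\Lambda^{3L}$. Both $\log m$ and $\log c$ are polynomially bounded in $d$, $L$ and $\log r$. ■

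## 4 An On-line Algorithm for Coarsely Polyhedral Targets

For a list $Y$ of vectors in $[0,1]^m$, let $D_i(Y)$ be the sum of their $i$-th coordinates.

**Proposition 4.1** *(Alon et al. [1], Observation 4.1 and proof of Theorem 4.2) For every $m\ge1$ and $0<\varepsilon<1$ there is a deterministic on-line algorithm with the following property. For every list $Y$ and every $i$, coordinate $i$ reaches one in the first $(1-\varepsilon)D_i(Y)/(2m)-O(1)$ bins. The additive term depends only on $m$ and $\varepsilon$.* ■

**Theorem 4.2** *If $P$ has an $(m,c)$-approximation, then for every $0<\varepsilon<1$ some deterministic on-line algorithm $A$ has $R_A\ge(1-\varepsilon)/(2mc)$.*

**Proof.** The functionals in (1) are valid and hence non-negative on $K$. Replace each item $x$ by the vector with coordinates $\min\{1,b_i(x)/c\}$, and apply Proposition 4.1 to the resulting list $Y$. Every cover in $X$ contributes at least $1/c$ to each $D_i(Y)$, so $D_i(Y)\ge\mathrm{OPT}(X)/c$. If all $m$ coordinates of a bin reach one, then the sum of its original items lies in $cQ\subseteq P$. ■

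## 5 A Lower Bound for On-line Algorithms

As in [11] and [1, Section 5], our lists share a homogeneous first part and have different continuations. Let $U,W>0$. A *$(U,W)$-ladder of length $L$* consists of a point $x\in K$, reals $t_1\ge1$ with $t_{i+1}\ge2t_i$, points $y_i\in K$ and functionals $a_i\in\mathcal V$ such that

$$t_ix+y_i\in P,\qquad a_i(t_ix)\le U,\qquad a_i(y_i)\le1/W\qquad(1\le i\le L). \tag{7}$$

For an integer $N\ge2t_L$, let $X_i$ consist of $N$ copies of $x$ followed by $k_i=\lfloor N/\lceil t_i\rceil\rfloor$ copies of $y_i$. Then $\mathrm{OPT}(X_i)\ge k_i\ge N/(4t_i)$.

**Lemma 5.1** *For every on-line algorithm $A$ there is an index $i$ with*

$$A(X_i)\le\left(\frac{16U}{L}+\frac2W\right)k_i. \tag{8}$$

*This remains true if $x$ and the $y_i$ are each cut into any fixed number of equal pieces.*

**Proof.** After the first part of the list, every bin contains a multiple $\xi x$. Let $n_i$ count the bins with $\xi\ge t_i/(2U)$. For a single bin, the numbers $t_i\le2U\xi$ sum to at most $4U\xi$. Hence $\sum_in_it_i\le4UN$. Some index $i$ therefore has

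$$\mathbb E[n_i]\le\frac{4UN}{Lt_i}\le\frac{16Uk_i}{L}.$$

On $X_i$, consider a covered bin with content $\xi x+\eta y_i$ that is not counted by $n_i$. It has $a_i(\xi x)<1/2$. Since $a_i$ is valid, $a_i(\eta y_i)>1/2$, and so $\eta>W/2$. There are at most $2k_i/W$ such bins. The argument does not require $\xi$ and $\eta$ to be integers. ■

**Lemma 5.2** *Let $s_1,\dots,s_L\in E_r(x)$ with $s_i\ge2s_{i+1}$. Then there is a ladder of length $L$ with $t_i=2s_1/s_i$, $U=2r(d+1)$ and $W=r/(d+1)$.*

**Proof.** Let $a_i$ satisfy (3) for $s=s_i$. Apply Observation 2.2 to the set $\{b\in\mathcal V\mid b(x)\le s_i/(2r)\}$ and the functional $ra_i$. We obtain $z_i\in K$ with $a_i(z_i)<1/r$ such that every $b\in\mathcal V$ has $b(x)>s_i/(2r)$ or $b(z_i)\ge1$. Every valid functional is thus at least one at $(2r/s_i)x+z_i$. By Observation 2.1,

$$(U/s_i)\,x+(d+1)z_i\in P.$$

So (7) holds with $y_i=(d+1)z_i$ and with $Ux/(2s_1)$ in place of $x$. ■

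**Theorem 5.3** *For every covering problem $(K,P)$ the following are equivalent.*

*(i) Some randomized on-line algorithm has a positive ratio.*

*(ii) Some deterministic on-line algorithm has a positive ratio.*

*(iii) $P$ is coarsely polyhedral.*

*Moreover, if some randomized on-line algorithm has $R_A>1/\rho$, where $\rho\ge1$, then $P$ has an $(m,c)$-approximation with $\log(mc)\le(2d\rho)^{O(1)}$. This holds even if the ratio is taken only over lists whose items have norm below a fixed positive bound.*

**Proof.** Theorem 4.2 shows that (iii) implies (ii), and (ii) clearly implies (i). Now let $R_A>1/\rho$, and put

$$r=4(d+1)\rho,\qquad L=\lceil256(d+1)^2\rho^2\rceil.$$

Suppose that some $E_r(x)$ has more than $L$ scales. Lemma 5.2 gives a ladder of length $L$ with $16U/L\le1/(2\rho)$ and $2/W=1/(2\rho)$. Cut its items into sufficiently small pieces and let $N\to\infty$. Then Lemma 5.1 yields $R_A\le1/\rho$, a contradiction. Hence Theorem 3.1 applies. ■

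**Corollary 5.4** *Let $K\ne\mathbb R^d$ and $P=e+K$, where $e$ is an interior point of $K$. A positive ratio is attainable if and only if $K$ is polyhedral. If a ratio above $1/\rho$ is attainable, then $K$ has at most $2^{(2d\rho)^{O(1)}}$ facets.*

**Proof.** If $K$ is polyhedral, its facet functionals, scaled to have value one at $e$, describe $P$ exactly.

Conversely, assume (1). At every boundary point of $K$ some $b_i$ vanishes, for otherwise a multiple of this point would lie in $cQ\subseteq e+K$, which is contained in the interior of $K$. Suppose that some $z\notin K$ has $b_i(z)\ge0$ for all $i$. Since $b_i(e)\ge1$, the segment from $e$ to $z$ meets the boundary at a point where all $b_i$ are positive. This is impossible, so $K=\{z\mid b_1(z),\dots,b_m(z)\ge0\}$. ■

The bound on $m$ in Theorem 5.3 cannot be made polynomial in $d$ and $\rho$. Let $d$ be even, and let $P\subseteq\mathbb R^d_+$ require more than $d/2$ coordinates to reach one. Truncate all item coordinates at one. If $\mathrm{OPT}=k$, then any $d/2$ coordinates have total at least $k$. So more than $d/2$ coordinates have $D_i\ge2k/d$, and Proposition 4.1 gives ratio $(1-\varepsilon)/d^2$.

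On the other hand, every valid functional for this target has at least $d/2$ positive coefficients. For each set $J$ of $d/2$ coordinates, no multiple of the indicator vector of its complement lies in $P$. Any approximation must therefore use a functional with support exactly $J$, and so $m\ge\binom{d}{d/2}$.

## 6 A Gap for Semialgebraic Problems

Ladders without large jumps give short hard lists. For $n\ge512$ put $L_n=\lfloor(\log n-1)/2\rfloor$. Note that $L_n\ge\max\{4,(\log n)/3\}$.

**Observation 6.1** *Suppose that there is a $(U,W)$-ladder of length $L=L_n$ with $t_i=2^i$. Then for every on-line algorithm $A$, some list $X$ of $n$ items has $\mathrm{OPT}(X)\ge\sqrt{n/8}$ and $A(X)\le(16U/L+2/W)\,\mathrm{OPT}(X)$.*

**Proof.** Apply Lemma 5.1 with $N=4^L$, cutting each $y_i$ into $t_i$ pieces. The lists have $2N\le n$ items, and $k_i\ge2^L\ge\sqrt{n/8}$. Append zero items as needed. ■

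A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. We use three standard facts [6].

- A set defined from semialgebraic sets by a first-order formula over the reals is semialgebraic.
- For every semialgebraic subset of $\mathbb R^d\times\mathbb R$ there is a $\kappa$ such that each fiber over $\mathbb R^d$ is a union of at most $\kappa$ points and intervals.
- First-order sentences over the reals with rational coefficients are decidable.

**Theorem 6.2** *Let $K$ and $P$ be semialgebraic. Then either some deterministic on-line algorithm has a positive ratio, or the bound $60(d+1)/\sqrt{\log n}$ cannot be exceeded.*

**Proof.** By Theorem 4.2 we may assume that $P$ is not coarsely polyhedral. Fix any $r\ge2$ and any integer $L\ge1$. By (3), the set $\{(x,s)\mid x\in K,\ s\in E_r(x)\}$ is semialgebraic. So each $E_r(x)$ consists of at most $\kappa$ points and intervals, where $\kappa\ge1$ does not depend on $x$.

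By Theorem 3.1, some $E_r(x)$ has more than $\kappa L$ scales. One of its intervals then has more than $L$ scales, and hence

$$[s,2^Ls]\subseteq E_r(x)\qquad\text{for some } x\in K\text{ and } s>0. \tag{9}$$

Choose $L=L_n$ and $r=\sqrt L$, and apply Lemma 5.2 to $s_i=2^{L-i}s$. The resulting ladder has $t_i=2^i$ and

$$\frac{16U}L+\frac2W=\frac{34(d+1)}{\sqrt L}\le\frac{60(d+1)}{\sqrt{\log n}}.$$

Observation 6.1 completes the proof. ■

**Corollary 6.3** *For a covering problem given by a semialgebraic description with rational coefficients, it is decidable whether a positive ratio is attainable.*

**Proof.** Consider the first-order sentence stating that, for some $r\ge2$ and $T>1$, no set $E_r(x)$ contains an interval $[s,Ts]$ with $s>0$. If a positive ratio is attainable, this sentence is true by the proof of Theorem 5.3. Otherwise it is false by (9). ■

## 7 An On-line Algorithm for Every Target

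Algorithm $A_0$ keeps $2^\ell$ bins of *level* $\ell$ for every $\ell\ge0$. For the $i$-th item it draws a level uniformly from $\{0,\dots,\lfloor\log i\rfloor\}$, and it puts the item into a uniformly random bin of that level. All choices are independent. This is a simplified form of the rules in [7, 12].

The analysis needs a substitute for the union bound over coordinates in [1, Theorem 6.1]. We use the $\varepsilon$-net theorem for halfspaces.

**Proposition 7.1** *(Blumer, Ehrenfeucht, Haussler and Warmuth [8]) There is an absolute integer constant $C_1\ge1$ with the following property. For every finitely supported distribution on $\mathbb R^d$, with probability at least $1/2$ a sample of $C_1d$ independent points meets every closed halfspace of measure at least $1/2$.* ■

**Lemma 7.2** *Put $C_0=8C_1$, and let $X$ contain $k$ disjoint covers. Keep the items of $X$ independently, each with probability at least $C_0d^2/k$. Then the kept items form a cover with probability at least $1/2$.*

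**Proof.** Let $Z$ be the sum of a random sublist that contains each item independently with probability $8d/k$. Every $a\in\mathcal V$ satisfies $\sum_{x\in X}\min\{1,a(x)\}\ge k$. By (2), $a(Z)\ge4d\ge d+1$ with probability at least $1/2$.

Take the union of $C_1d$ independent sublists of this kind. By Proposition 7.1, with probability at least $1/2$ its sum $z$ satisfies $a(z)\ge d+1$ for all $a\in\mathcal V$ simultaneously. In that case $z\in P$ by Observation 2.1. The union contains the items independently, each with probability at most $C_0d^2/k$. Keeping more items cannot destroy a cover. ■

**Theorem 7.3** *For every covering problem, $A_0$ has guarantee $1/(8C_0d^2(1+\log n))$.*

**Proof.** Let $k=\mathrm{OPT}(X)$ and $\lambda=1+\log n$. If $k<2C_0d^2\lambda$, there is nothing to prove. Otherwise let $\ell$ be the largest integer with $2^\ell\le k/(2C_0d^2\lambda)$.

The items with index at least $2^\ell$ contain at least $k/2$ disjoint covers. They enter a fixed bin of level $\ell$ independently, each with probability at least $1/(2^\ell\lambda)\ge2C_0d^2/k$. By Lemma 7.2, $A_0(X)\ge2^\ell/2\ge k/(8C_0d^2\lambda)$. ■

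The logarithm cannot be avoided.

**Theorem 7.4** *For matrix covering with $q\times q$ matrices, where $q\ge2$ is fixed, the best guarantee is $\Theta(1/\log n)$. This holds even if all eigenvalues of the items lie in $[0,1]$.*

**Proof.** Let $L=L_n$ and $t_i=2^i$, and define $\varphi_i\in(0,\pi/2)$ by $\cos\varphi_i=1-1/t_i$. With the first two unit vectors $e_1,e_2\in\mathbb R^q$, put

$$w_i=e_1\cos\varphi_i+e_2\sin\varphi_i,\qquad v_i=-e_1\sin\varphi_i+e_2\cos\varphi_i.$$

Let $x=I-e_2e_2^T$, $y_i=t_iw_iw_i^T$ and $a_i(Z)=v_i^TZv_i$. The functionals $a_i$ are valid. The smallest eigenvalue of $x+w_iw_i^T$ is $1-\cos\varphi_i$, so $t_ix+y_i\in P$. Moreover,

$$a_i(y_i)=0\qquad\text{and}\qquad a_i(t_ix)=t_i\sin^2\varphi_i=1+\cos\varphi_i\le2.$$

This is a $(2,L)$-ladder. By Observation 6.1, the bound $34/L_n$ cannot be exceeded, and the only items used are $x$, $w_iw_i^T$ and $0$. Theorem 7.3 supplies the matching algorithm. ■

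Randomization cannot be avoided either. The next proof uses the familiar device of choosing item sizes by bisection, as for example in [5].

**Theorem 7.5** *Let $K=\mathbb R^4_+$ and $P=\{z\in K\mid z_1z_3\ge1,\ z_2z_4\ge1\}$. For every deterministic on-line algorithm $A$ there is a sequence of lists on which $\mathrm{OPT}$ tends to infinity while $A$ covers a bounded number of bins.*

**Proof.** Fix $N$ and put $T=N^2+1$. Number the bins of $A$ in order of first use. We maintain an interval, initially $[0,2^{N+1}]$. For $i=1,\dots,N$, let $\sigma_i$ be its midpoint and present the item $(T^{\sigma_i},T^{-\sigma_i},0,0)$. If $A$ uses an odd bin, keep the lower half of the interval. Otherwise keep the upper half.

Let $\sigma$ be the midpoint of the final interval, and let $B_N$ be the number of bins used. Items in odd bins have $\sigma_i\ge\sigma+1$, and items in even bins have $\sigma_i\le\sigma-1$.

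If the numbers $B_N$ are bounded, continue with $N$ copies of $(0,0,t,t)$ for a large $t$. Then $\mathrm{OPT}=N$, while $A$ covers at most $B_N$ bins.

If they are unbounded, continue with $N$ copies of $(0,0,T^{-\sigma},T^\sigma)$. Every odd bin has $z_2z_4\le N^2/T<1$, and every even bin has $z_1z_3<1$. So $A$ covers no bin. However, an item from an odd bin, an item from an even bin and a new item together form a cover. Hence $\mathrm{OPT}\ge\lfloor B_N/2\rfloor$. ■

## 8 Tight Bounds for a Family of Targets in Dimension Two

**Theorem 8.1** *Fix $1/2\le\alpha<1$, and let $K=\mathbb R^2_+$ and $P=\{(u,v)\in K\mid u^\alpha v^{1-\alpha}\ge1\}$. The best guarantee is $\Theta((\log n)^{-\alpha})$.*

The case $\alpha=1/2$ is the target $uv\ge1$. It shows that the square root in Theorem 6.2 is best possible.

**Proof.** For the negative part put $\beta=1-\alpha$, $L=L_n$, $U=L^\beta$, $W=L^\alpha$ and $t_i=2^i$. Let

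$$x=(1,0),\qquad y_i=(0,t_i^{-\alpha/\beta}),\qquad a_i(u,v)=\alpha\,\frac{Uu}{t_i}+\beta\,\frac{t_i^{\alpha/\beta}v}{W}.$$

Since $U^\alpha=W^\beta$, the weighted arithmetic-geometric mean inequality gives $a_i(u,v)\ge u^\alpha v^\beta$. So $a_i$ is valid and (7) holds. By Observation 6.1, the bound $18L_n^{-\alpha}$ cannot be exceeded.

We now describe the algorithm. A fair coin declares one coordinate to be the *base* coordinate and the other the *top* coordinate. Every item is independently given one of three types, uniformly at random.

The *base load* of a bin is the total base coordinate of its items of types 1 and 2. Its *top load* is the total top coordinate of its items of type 3. A bin is *finished* if these two loads already satisfy the target inequality. Finished bins are covered.

> (Type 1). The item goes into a private bin reserved for it.
>
> (Type 2). The item is placed by the rule of $A_0$, using its index in the whole list.
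>
> (Type 3). The item goes into the *current* bin. Just before that, we switch to an unfinished bin of largest base load in each of three cases: there is no current bin yet; the current bin is finished; or some unfinished bin has more than twice the base load of the current bin.

Let $k=\mathrm{OPT}(X)\ge1$, and denote the items by $(u_i,v_i)$. Let $s>0$ be a median of the first coordinates of the sums of $k$ disjoint covers, and define $t$ by $s^\alpha t^\beta=1$. At least $k/2$ of these covers have first coordinate at least $s$. At least $k/2$ have first coordinate at most $s$, and hence second coordinate at least $t$. Therefore

$$\sum_i\min\{1,u_i/s\}\ge k/2\qquad\text{and}\qquad\sum_i\min\{1,v_i/t\}\ge k/2. \tag{10}$$

Let $\tau$ be the first index at which one of the two partial sums reaches $k/4$. With probability at least $1/2$, the coin makes such a coordinate the base coordinate. We condition on such an outcome of the coin. After renaming, the base coordinate is $u$ and has exponent $\gamma\in\{\alpha,\beta\}$, and $s^\gamma t^{1-\gamma}=1$. Put

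$$\lambda=1+\log n,\qquad\omega=\lambda^\gamma\le\lambda^\alpha,\qquad\theta=s\omega/\lambda.$$

Then $\theta^\gamma(t\omega)^{1-\gamma}=1$. We may assume that $k\ge400\omega$, since smaller $k$ are absorbed by the additive term. Call a bin *rich* if its base load is at least $\theta$ after item $\tau$.

*Many bins are rich.* We specify a set of candidate bins. Suppose first that the items $i\le\tau$ with $u_i\ge\theta$ contribute at least $k/8$ to the first sum in (10). Then there are at least $k/8$ such items. The candidates are the private bins of $\lfloor k/(8\omega)\rfloor$ of them, and each is rich with probability $1/3$.

Otherwise the items $i\le\tau$ with $u_i<\theta$ satisfy $\sum u_i/\theta\ge k\lambda/(8\omega)$. Choose $\ell$ with $2^\ell\le k/(400\omega)<2^{\ell+1}$. The candidates are the bins of level $\ell$. Omitting the indices below $2^\ell$ leaves a sum of at least $k\lambda/(16\omega)$. Each remaining item enters a fixed candidate as an item of type 2 with probability at least $1/(3\cdot2^\ell\lambda)$. These items thus give the candidate an expected base load of at least $8\theta$. By (2), it is rich with probability at least $1/2$.

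In both cases the number $Y$ of rich candidates satisfies

$$Y\le k/\omega\qquad\text{and}\qquad\mathbb E[Y]\ge k/(1600\omega). \tag{11}$$

*Many bins get finished.* Let $S$ be the sum of $\min\{1,v_i/t\}$ over the items $i>\tau$ of type 3. It is independent of $Y$ and has mean at least $(k/4-1)/3\ge k/15$. By (2), $S\ge k/30$ with probability at least $1/2$.

Let $F$ be the final number of finished bins, and suppose that $F<Y$. Then some rich bin is never finished. So every item of type 3 after $\tau$ goes into a bin with base load at least $\theta/2$. Divide these items into *rounds*, starting a new round at every switch away from a finished bin. There are at most $F+1$ rounds.

Within a round, every switch more than doubles the base load of the current bin. After $j$ such switches this load is at least $2^{j-1}\theta$. As long as this bin is unfinished, its top load is below

$$t\omega\,2^{-(j-1)\gamma/(1-\gamma)}.$$

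Every item of the round except the last leaves its bin unfinished. Summing over $j\ge0$ and adding one for the last item, we find that a round contributes at most $C\omega$ to $S$. Here $C\ge1$ depends only on $\alpha$. Hence $F+1\ge S/(C\omega)$.

We have shown that $F\ge\min\{Y,\,S/(C\omega)-1\}$ always holds. If $S\ge k/30$, this minimum is at least $Y/(30C)-1$ by the first part of (11). By independence and the second part of (11), the expected number of covered bins is $\Omega(k/\lambda^\alpha)-1$. ■

## 9 Discussion

We have determined which closed monotone targets in finite dimension admit an on-line algorithm with positive ratio. Several quantitative questions remain.

(Q1) For fixed $d$, must the bound on $mc$ in Theorem 5.3 be exponential in $\rho$? A natural test case is the target $e+K$, where $K$ is the cone over a regular polygon.

(Q2) Theorems 6.2 and 7.3 place every semialgebraic problem of ratio zero between the orders $1/\log n$ and $1/\sqrt{\log n}$. Is its best guarantee always $(\log n)^{-\gamma+o(1)}$ for a rational $\gamma$, and can $\gamma$ be computed?

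(Q3) For which targets can a deterministic algorithm achieve an inverse polylogarithmic guarantee? Theorem 7.5 shows that convexity and semialgebraicity are not sufficient.
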